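# A Short Convergence Proof for a Smoothing Projection Neural Network with Pseudoconvex Objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the one-layer neural network of Li, Liu, and Zhu for minimizing the sum of a smooth function and an $\ell_1$-type term over a compact box, under smooth convex constraints with a nonempty feasible set. We show that every solution starting in the box approaches the feasible set, and that it approaches the optimal solution set if the objective is pseudoconvex on the feasible set. One differential inequality and one compactness argument give both conclusions, without the preliminary feasibility step and the three cases of the original proof. The original proof also uses pseudoconvexity of the whole objective, although the printed hypotheses require it only of the smooth part. An example shows that the theorem is false under those hypotheses alone.

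## 1. Introduction

Fitting regression models for the hot-pressing of medium density fibreboard (MDF) and choosing the process parameters both lead to constrained optimization problems. Li, Liu, and Zhu [1] put these problems into a common form and solved it by a neural network that combines projection, smoothing, a penalty, and a slowly vanishing weight on the objective. Their main result [1, Theorem 10] asserts that every solution starting in the constraint box converges to the optimal solution set.

The components of this network have been studied separately. Continuous gradient projection was analyzed by Antipin [2] and Bolte [3], where the squared distance to a solution is added to the function being minimized to form a Lyapunov function. Smoothing networks appear in [4], and networks for pseudoconvex problems in [5]. Cabot [6] proved convergence to the solution set for a gradient flow with a slowly vanishing weight, in the smooth convex case and without projection. Such results are commonly proved by splitting time according to the sign of an optimality gap, an argument that to our knowledge goes back to Baillon and Cominetti [7]; see [8] for a recent instance. The proof in [1] is of this type. It introduces two Lyapunov functions, establishes asymptotic feasibility, and then treats three cases. For convex discrete-time methods, Helou and Simões [9, Propositions 2 and 3] use a threshold argument twice, first for feasibility and then for optimality.

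Our proof also uses a threshold, but applies it once, to a function that contains both the distance to the solution set and the penalty. At times when this function fails to decrease at the expected rate, a single inequality forces the velocity and the penalty to vanish and yields the premise of pseudoconvexity in the limit. Feasibility is therefore never needed in advance. Examining only such times is the idea behind the fluctuation lemma [10]. These devices are known, and our contribution is the way they are combined. No result of [1] is assumed.

One hypothesis of [1] needs correction. Its problem statement requires only the smooth part of the objective to be pseudoconvex. Its proof uses pseudoconvexity of the whole objective [1, (92)] and of all its smoothings [1, (78)], and neither property follows from the stated one. **With only the printed hypothesis, Theorem 10 of [1] is false** (Example 6). We prove its full conclusion assuming only the first of the two properties used in that proof, and only on the feasible set.

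Section 2 collects preliminaries, and Section 3 states the problem. Section 4 defines the network and proves convergence. Section 5 gives the counterexample and returns to the hot-pressing models.

*Notations.* The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. We write $(s)_+=\max\{0,s\}$, $e=(1,\dots,1)^T$, and $\operatorname{dist}(x,S)=\min_{z\in S}\|x-z\|$ for a nonempty compact set $S$. The Clarke subdifferential is denoted by $\partial$.

## 2. Preliminaries

### 2.1. Smoothing Approximation

For $s\in R$ and $\mu>0$, the smoothing functions of $(s)_+$ and $|s|$ in [1, (31) and (32)] can be written as

$$
\phi(s,\mu)=(s)_++\frac{(\mu-|s|)_+^2}{4\mu},\qquad \theta(s,\mu)=\phi(s,\mu)+\phi(-s,\mu). \tag{1}
$$

Since $\phi=(s+\mu)^2/(4\mu)$ for $|s|\le\mu$, we have

$$
\nabla_s\phi=\min\Big\{1,\frac{(s+\mu)_+}{2\mu}\Big\},\qquad \nabla_\mu\phi=\frac{(\mu^2-s^2)_+}{4\mu^2}.
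$$

Thus $\phi$ is continuously differentiable, convex in $s$, and nondecreasing in each variable, with $0\le\phi-(s)_+\le\mu/4$. It follows that $\theta$ is continuously differentiable and convex in $s$, with $|\nabla_s\theta|\le1$ and $0\le\theta-|s|\le\mu/2$.

### 2.2. Pseudoconvex Function

**Definition 1** (see [11]). A locally Lipschitz function $f:R^n\to R$ is *pseudoconvex* on a convex set $\mathcal X$ if, for all $x,z\in\mathcal X$ and $\xi\in\partial f(x)$,

$$
\langle\xi,z-x\rangle\ge0\ \Longrightarrow\ f(z)\ge f(x).
$$

We use one fact from subdifferential calculus [12, Proposition 2.2.7 and Corollary 1 to Proposition 2.3.3]. If $\Theta:R^n\to R$ is continuously differentiable and $h:R^n\to R$ is convex, then

$$
\partial(\Theta+h)(x)=\nabla\Theta(x)+\partial h(x), \tag{2}
$$

and $\partial h$ is the subdifferential of convex analysis.

### 2.3. Projection Operator

The projection $P_\Omega$ onto a nonempty closed convex set $\Omega$ is continuous and satisfies

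$$
\langle P_\Omega(v)-v,\ P_\Omega(v)-z\rangle\le0,\qquad \forall v\in R^n,\ z\in\Omega. \tag{3}
$$

## 3. Optimization Problem

The general model [1, (24)] is

$$
\begin{aligned}
\text{minimize}\quad & f(x):=\Theta(x)+h(x),\qquad h(x):=\gamma\sum_{i=1}^n|x_i|+\sigma|e^Tx|,\\
\text{subject to}\quad & x\in\Omega:=\{x:a\le x\le b\},\qquad g_i(x)\le0,\quad i=1,\dots,m.
\end{aligned} \tag{4}
$$

Throughout, $\gamma,\sigma\ge0$, the vectors $a,b\in R^n$ satisfy $a<b$, the functions $\Theta,g_i:R^n\to R$ are continuously differentiable, and each $g_i$ is convex. The feasible set $\mathcal F$ is assumed nonempty, so $\mathcal F$ and the optimal solution set $\mathcal M$ are nonempty and compact. No constraint qualification is imposed.

## 4. Main Results

### 4.1. The Neural Network

Let $p(x)=\sum_{i=1}^m(g_i(x))_+$, so that $\mathcal F=\{x\in\Omega:p(x)=0\}$. Define

$$
\tilde p(x,\mu)=\sum_{i=1}^m\phi(g_i(x),\mu),\qquad
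\tilde h(x,\mu)=\gamma\sum_{i=1}^n\theta(x_i,\mu)+\sigma\theta(e^Tx,\mu),\qquad
\tilde f=\Theta+\tilde h.
$$

**Lemma 2.** *(i) The function $\tilde p$ is continuously differentiable, convex in $x$, and nondecreasing in $\mu$, and $p\le\tilde p\le p+m\mu/4$.*

*(ii) The gradient $\nabla_x\tilde f$ is continuous, and it is bounded on $\Omega\times(0,+\infty)$. If $x_k\to\bar x$, $\mu_k\to0$, and $\nabla_x\tilde f(x_k,\mu_k)\to\bar\xi$, then $\bar\xi\in\partial f(\bar x)$.*

*Proof.* Everything but the last assertion is immediate from Section 2.1. The functions $\tilde h(\cdot,\mu_k)$ are convex and converge uniformly to $h$. For any $y\in R^n$, passing to the limit in

$$
\tilde h(y,\mu_k)\ge\tilde h(x_k,\mu_k)+\langle\nabla_x\tilde h(x_k,\mu_k),\,y-x_k\rangle
$$

shows that $\bar\xi-\nabla\Theta(\bar x)\in\partial h(\bar x)$. Now apply (2). □

The network [1, (34)] is

$$
\dot x(t)=-x(t)+P_\Omega\big[x(t)-\nabla_x\tilde p(x(t),\mu(t))-\varepsilon(t)\nabla_x\tilde f(x(t),\mu(t))\big], \tag{5}
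$$

with $\mu(t)=\exp(-t)$ and $\varepsilon(t)=1/(t+1)$. More generally, we allow any positive nonincreasing $C^1$ function $\mu$ and any positive continuous function $\varepsilon$ on $[0,+\infty)$ such that

$$
\lim_{t\to+\infty}\varepsilon(t)=0,\qquad \lim_{t\to+\infty}\frac{\mu(t)}{\varepsilon(t)}=0,\qquad \int_0^{+\infty}\varepsilon(t)\,dt=+\infty. \tag{6}
$$

### 4.2. Theoretical Analysis

For completeness we include the standard existence argument, as in [1, Proposition 6].

**Proposition 3.** *For every $x_0\in\Omega$, network (5) has a solution with $x(0)=x_0$. Every such solution is $C^1$, remains in $\Omega$, and extends to $[0,+\infty)$.*

*Proof.* The right side of (5) is continuous, so local solutions exist by Peano's theorem and are $C^1$. Since $x+\dot x\in\Omega$, the identity

$$
x(t)=\exp(-t)\,x_0+\int_0^t\exp(s-t)\,\big(x(s)+\dot x(s)\big)\,ds
$$

expresses $x(t)$ as an average of points of the compact convex set $\Omega$. Hence $x(t)\in\Omega$, and every maximal solution is global. □

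Fix such a solution. For a nonempty compact set $S\subseteq\mathcal F$, consider the locally Lipschitz function

$$
V(t)=\tfrac12\operatorname{dist}^2(x(t),S)+\tilde p(x(t),\mu(t)).
$$

**Lemma 4.** *Let $V$ be differentiable at $t>0$, and let $z$ be a point of $S$ nearest to $x(t)$. Then, at time $t$,*

$$
\dot V+\|\dot x\|^2+\tilde p(x,\mu)\le\varepsilon\,\langle\nabla_x\tilde f(x,\mu),\,z-x-\dot x\rangle+\frac{m\mu}{4}. \tag{7}
$$

*Proof.* The function $s\mapsto\frac12\|x(s)-z\|^2+\tilde p(x(s),\mu(s))$ touches $V$ from above at $s=t$, so the two derivatives agree there. As $\dot\mu\,\nabla_\mu\tilde p\le0$, this gives

$$
\dot V\le\langle x-z+\nabla_x\tilde p,\ \dot x\rangle.
$$

By (3) and (5),

$$
\langle\dot x+\nabla_x\tilde p+\varepsilon\nabla_x\tilde f,\ \dot x+x-z\rangle\le0.
$$

By convexity of $\tilde p(\cdot,\mu)$ and $p(z)=0$,

$$
\tilde p(x,\mu)+\langle\nabla_x\tilde p,\ z-x\rangle\le\tilde p(z,\mu)\le m\mu/4.
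$$

Adding the three inequalities gives (7). □

The two parts of the next theorem correspond to Theorems 9 and 10 of [1].

**Theorem 5.** *Under the assumptions of Section 3 and (6), let $x$ be any solution of (5) with $x(0)\in\Omega$.*

*(i) $\lim_{t\to+\infty}\operatorname{dist}(x(t),\mathcal F)=0$.*

*(ii) If $f$ is pseudoconvex on $\mathcal F$, then $\lim_{t\to+\infty}\operatorname{dist}(x(t),\mathcal M)=0$.*

*Proof.* Take $S=\mathcal F$ for (i) and $S=\mathcal M$ for (ii). It suffices to prove $V(t)\to0$. Fix $\delta>0$. We claim that, for some integer $k\ge1$,

$$
\dot V(t)\le-\varepsilon(t)/k\quad\text{whenever } t\ge k,\ V(t)>\delta,\text{ and }\dot V(t)\text{ exists}. \tag{8}
$$

Otherwise there are times $t_k\ge k$ with $V(t_k)>\delta$ and $\dot V(t_k)>-\varepsilon(t_k)/k$. Let the subscript $k$ denote evaluation at $t_k$, put $\xi_k=\nabla_x\tilde f(x_k,\mu_k)$, and let $z_k\in S$ be nearest to $x_k$. Dividing (7) by $\varepsilon_k$ gives

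$$
0\le\frac{\|\dot x_k\|^2+\tilde p(x_k,\mu_k)}{\varepsilon_k}\le\langle\xi_k,\ z_k-x_k-\dot x_k\rangle+\frac1k+\frac{m\mu_k}{4\varepsilon_k}. \tag{9}
$$

The right side is bounded, because $\xi_k$ is bounded, $z_k$ and $x_k+\dot x_k$ lie in $\Omega$, and $\mu_k/\varepsilon_k\to0$. Since $\varepsilon_k\to0$, we obtain $\dot x_k\to0$ and $\tilde p(x_k,\mu_k)\to0$.

Along a subsequence, $x_k\to\bar x\in\Omega$, $z_k\to\bar z\in S$, and $\xi_k\to\bar\xi$, where $\bar\xi\in\partial f(\bar x)$ by Lemma 2. From $p\le\tilde p$ and from (9), respectively,

$$
\bar x\in\mathcal F,\qquad \langle\bar\xi,\ \bar z-\bar x\rangle\ge0.
$$

In (i) this already says $\bar x\in S$. In (ii) pseudoconvexity gives $f(\bar x)\le f(\bar z)=\min_{\mathcal F}f$, so again $\bar x\in S$. Thus $V(t_k)\to0$ along the subsequence, contradicting $V(t_k)>\delta$. This proves (8).

Now $W=(V-\delta)_+$ is locally Lipschitz. Almost everywhere on $[k,+\infty)$, we have $\dot W\le-\varepsilon/k$ where $W>0$, and $\dot W=0$ where $W$ takes its minimum value $0$. Hence $W$ is nonincreasing on $[k,+\infty)$. It cannot stay positive, because $\varepsilon$ has infinite integral. Therefore $V(t)\le\delta$ for all large $t$, and $\delta$ was arbitrary. □

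## 5. Examples

### 5.1. Pseudoconvexity of the Smooth Part Is Not Enough

**Example 6.** In (4), take $n=m=1$, $\gamma=1$, $\sigma=0$, and

$$
\Omega=[1,3],\qquad g_1(x)=x-4,\qquad \Theta(x)=-x-(x-2)^3.
$$

Since $\Theta'<0$ everywhere, $\Theta$ is pseudoconvex on $R$, and all printed hypotheses of [1] hold. On $\mathcal F=\Omega$ we have $f(x)=-(x-2)^3$, so $\mathcal M=\{3\}$.

For $\mu(t)=\exp(-t)\le1$, formula (1) gives

$$
\nabla_x\tilde p(2,\mu(t))=0,\qquad \nabla_x\tilde f(2,\mu(t))=\Theta'(2)+1=0.
$$

Hence $x(t)\equiv2$ solves (5) and remains at distance $1$ from $\mathcal M$. Since $\tilde f(3,\mu)<\tilde f(2,\mu)$ for $\mu\le1$, the example also refutes [1, Lemma 5(i)], which asserts that $\tilde f(\cdot,\mu)$ is pseudoconvex.

### 5.2. The Hot-Pressing Models

In the regression problem [1, (18)], $\Theta(x)=\frac12x^TQx-y^Tx$. If $Q$ is positive semidefinite, as it is for a positive semidefinite kernel, then $f$ is convex and Theorem 5(ii) applies.

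In the parameter problems [1, (22) and (23)], $\gamma=\sigma=0$ and so $f=\Theta$. For these problems, the hypothesis of Theorem 5(ii) follows from the pseudoconvexity of $\Theta$ assumed in [1]. Whether a fitted combination of Gaussian kernels has that property must be checked for the data at hand.

## References

[1] Q. Li, Y. Liu, and L. Zhu, "Model building and optimization analysis of MDF continuous hot-pressing process by neural network," *Mathematical Problems in Engineering*, 2016.

[2] A. S. Antipin, "Minimization of convex functions on convex sets by means of differential equations," *Differential Equations*, vol. 30, pp. 1365–1375, 1994.

[3] J. Bolte, "Continuous gradient projection method in Hilbert spaces," *Journal of Optimization Theory and Applications*, vol. 119, pp. 235–259, 2003.

[4] W. Bian and X. Chen, "Smoothing neural network for constrained non-Lipschitz optimization with applications," *IEEE Transactions on Neural Networks and Learning Systems*, vol. 23, pp. 399–411, 2012.

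[5] S. Qin, W. Bian, and X. Xue, "A new one-layer recurrent neural network for nonsmooth pseudoconvex optimization," *Neurocomputing*, vol. 120, pp. 655–662, 2013.

[6] A. Cabot, "The steepest descent dynamical system with control. Applications to constrained minimization," *ESAIM: Control, Optimisation and Calculus of Variations*, vol. 10, pp. 243–258, 2004.

[7] J.-B. Baillon and R. Cominetti, "A convergence result for nonautonomous subgradient evolution equations and its application to the steepest descent exponential penalty trajectory in linear programming," *Journal of Functional Analysis*, vol. 187, pp. 263–273, 2001.

[8] M. Marschner and M. Staudigl, "Tikhonov regularized exterior penalty methods for hierarchical variational inequalities," arXiv:2508.20872, 2025.

[9] E. S. Helou and L. E. A. Simões, "$\epsilon$-subgradient algorithms for bilevel convex optimization," arXiv:1703.02648, 2017.

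[10] W. M. Hirsch, H. Hanisch, and J.-P. Gabriel, "Differential equation models of some parasitic infections: methods for the study of asymptotic behavior," *Communications on Pure and Applied Mathematics*, vol. 38, pp. 733–753, 1985.

[11] J.-P. Penot and P. H. Quang, "Generalized convexity of functions and generalized monotonicity of set-valued maps," *Journal of Optimization Theory and Applications*, vol. 92, pp. 343–356, 1997.

[12] F. H. Clarke, *Optimization and Nonsmooth Analysis*, John Wiley & Sons, New York, 1983.
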